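\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{convention}[theorem]{Convention}
\newtheorem{algo}{Algorithm}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\DD}{\mathbb D}
\newcommand{\OO}{\mathcal O}
\newcommand{\BB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gauss}{B_{\mathrm{Gauss}}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\begin{flushleft}
{\Large\textbf{The Complexity of Optimisation on\\ Non-Archimedean Polydisc Spaces}}
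\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

We study how many evaluations are needed to find a global minimum of a positive linear combination of absolute values of polynomials over a non-Archimedean local field. We show that these functions, like convex functions, can be minimised to accuracy $\eps$ with $O(\log(1/\eps))$ evaluations. For degree $d$, residue field of size $q$, and fixed dimension $n$, number of summands and relative tolerance, the optimal number is $\Theta((qd)^n\log_q(1/\eps))$. Over $\QQ_p$, it is attained by a polynomial-time algorithm. We then compare three domains on which the objective may be evaluated: the field, the polydisc space and the Berkovich space. For purely additive error in fixed dimension, a number of evaluations polynomial in the degree, the number of summands and $\log(1/\eps)$ never suffices over the field, suffices on the polydisc space exactly when $n=1$, and always suffices on the Berkovich space.

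\paragraph{Keywords:} Non-Archimedean fields, Global optimisation, Oracle complexity, Berkovich spaces

\section{Introduction}

Non-Archimedean fields such as $\QQ_p$ are attractive parameter spaces for models of hierarchical data, but they are awkward to optimise over. They contain no paths, and the usual losses are locally constant almost everywhere. Lezeau, Fam, Monod and Ren \cite{LFMR} proposed to enlarge $K^n$ to the \emph{polydisc space} $\BB^n$, a product of trees, and to minimise \emph{absolute polynomial sums}
\[
  \ell=a_1|f_1|+\dots+a_m|f_m|,\qquad a_i>0,\quad f_i\in K[x_1,\dots,x_n],
\]
by searching through its branches. This class covers root finding, least squares, interpolation and Fr\'echet means. They suggest that it plays the role of the convex functions, and they ask whether non-Archimedean geometry can be used to reduce the branching of the search \cite[Section 7]{LFMR}.

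Two basic questions remain. The first is whether the analogy with convexity has any algorithmic content. A bounded convex function on a ball can be minimised to accuracy $\eps$ with $O(\log(1/\eps))$ calls to an oracle \cite{NY}. For general absolute polynomial sums, the analysis of deterministic optimistic optimisation in \cite[Section 5.4]{LFMR} gives $O(\eps^{-n})$ evaluations, which is the rate available for every Lipschitz function.

The second is whether $\BB^n$ is the right domain. It lies between $K^n$ and the full Berkovich space, and was chosen as a compromise between the two. To our knowledge, no theorem shows that either enlargement reduces the cost of optimisation. Salazar et al.\ \cite[Section 3.1]{Sal} explicitly leave open whether the additional Berkovich points help.

In this paper, we answer both questions in the model where an algorithm learns about $\ell$ by evaluating it.

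\subsection{Main Contributions and Structure of the Paper}

Throughout, $K$ is a local field with residue field of size $q$, and the $f_i$ have degree at most $d$.

In Section~\ref{sec:cells}, we replace the children of a polydisc by the \emph{cells} of an arbitrary set. However thin or curved the set is, it has at most $(qd)^n$ cells of the first level (Proposition~\ref{prop:cells}). A search can therefore merge all its surviving branches and split them afresh, without ever becoming wider.

Section~\ref{sec:linear} turns this into an algorithm, which we call cell descent. Theorem~\ref{thm:descent} shows that it finds a point with $\ell(x)\le(1+\delta)\min\ell+\eps$ using at most
\[
  (6\mu qd)^n\big(\lceil\log_2(1/\eps)\rceil+\delta^{-n}\big)\quad\text{evaluations},\qquad\text{where }\mu=\min\Big(m,\tbinom{n+d}{n}\Big).
\]
The bound is uniform in the coefficients, stays bounded as $m\to\infty$, allows arbitrary constraints and needs no assumption on the zero loci. Theorem~\ref{thm:additive} obtains the rate $O(\log(1/\eps))$ for $\delta=0$, with a constant exponential in $m$. Theorem~\ref{thm:lower} shows that about $(qd)^n$ evaluations per digit are necessary, which determines the complexity for fixed $n$, $m$ and $\delta>0$ (Corollary~\ref{cor:tight}). Over $\QQ_p$, cell descent runs in polynomial time in each fixed dimension (Theorem~\ref{thm:time}).

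Section~\ref{sec:domains} asks whether the exponential dependence on $m$ can be avoided when $\delta=0$. Theorem~\ref{thm:domains} shows that this depends on where $\ell$ may be evaluated, as summarised in Table~\ref{tab}. Discs give an exponential advantage over points in dimension one. From dimension two onwards, an objective can hide its minimum from polydiscs and their directional derivatives, but it cannot hide it from the Berkovich space.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Evaluations on & $n=1$ & fixed $n\ge2$\\
\midrule
$K^n$ & superpolynomial & superpolynomial\\
the polydisc space $\BB^n$ & polynomial & superpolynomial\\
the Berkovich space & polynomial & polynomial\\
\bottomrule
\end{tabular}
\caption{Evaluations needed for additive error $\eps$, as a function of $m$, $d$ and $\log(1/\eps)$.}
\label{tab}
\end{table}

\subsection{Connection to Existing Literature}

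The closest earlier guarantees are those of \cite{LFMR}: the Lipschitz rate quoted above, which rests on \cite{Mun}, and the convergence of best-first descent for a split univariate polynomial. Regression and learning directly over $\QQ_p$ are studied in \cite{BMP,Mar}, and gradient descent on products of trees is developed in \cite{Sal}. Query bounds for ultrametric norms on $\QQ_p^n$ appear in \cite{DW,FHV}. Those works concern lattice problems, which are linear. Our model is the information-based one of \cite{NY}, and cell descent has the place in it that the centre of gravity method has for convex functions.

Several of our tools have known origins. Lemma~\ref{lem:boundary} is a quantitative form of the finiteness of the Shilov boundary \cite{Ber}, implicit in the total mass of the measures of \cite{CL}. Lemma~\ref{lem:residues} is a version of Oesterl\'e's bound \cite{Oes}. The implementation in Section~\ref{sec:time} combines Collins' cylindrical method \cite{Col} with a theorem of Dwork, Robba and van der Poorten \cite{DR,DvdP}; for roots modulo $p^k$ in two variables, see \cite{CS}. Section~\ref{sec:berk} uses Jensen measures in the sense of Bishop \cite{Bis}, the linear algebra method of \cite{RBG} in the form of tropical independence \cite{JP}, and a halving scheme in the spirit of \cite{Cla,HPRW}.

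\section{Objectives and their Geometry}\label{sec:cells}

In this section, we fix the model and prove the two geometric bounds on which our algorithms rest.

\begin{convention}
The field $K$ is a non-Archimedean local field of any characteristic, with valuation ring $\OO$, residue field of size $q$, and uniformiser $\pi$ satisfying $|\pi|=q^{-1}$. Its completed algebraic closure is $\hat K$, with valuation ring $\hat\OO$. For $d\ge1$, we write $V_d$ for the space of polynomials in $K[x]=K[x_1,\dots,x_n]$ of total degree at most $d$, and $N=\binom{n+d}{n}$ for its dimension. The symbol $\|\cdot\|$ denotes the largest absolute value of a coefficient or coordinate, and $\|f\|_X=\sup_{x\in X}|f(x)|$. We write $\partial_\alpha f(a)$ for the coefficient of $(x-a)^\alpha$ in $f$, and $\osc_X\ell=\sup_X\ell-\inf_X\ell$.
\end{convention}

\subsection{The Evaluation Model}

A polydisc $B=B(a,r)\in\BB^n$ has a centre $a\in K^n$ and a multiradius $r\in\RR_{\ge0}^n$, and is regarded as a subset of $\hat K^n$. As in \cite[Section 2.8]{LFMR},
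\begin{equation}\label{eq:gauss}
  |f(B)|=\sup_{z\in B}|f(z)|=\max_\alpha|\partial_\alpha f(a)|\,r^\alpha .
\end{equation}
Let $\BB^n_\circ$ be the set of polydiscs contained in $\Gauss=\hat\OO^n$. Let $\DD^n$ be the Berkovich unit polydisc, that is, the set of multiplicative seminorms $f\mapsto|f(\xi)|$ on $K[x]$ which extend $|\cdot|$ and satisfy $|x_i(\xi)|\le1$. Then $\OO^n\subset\BB^n_\circ\subset\DD^n$.

\begin{definition}
An \emph{$(m,d)$-objective} is a sum $\ell=\sum_ia_i|f_i|$ of at most $m$ terms, with $a_i>0$, $f_i\in V_d$ and $\ell(\Gauss)\le1$. We always normalise so that $\|f_i\|=1$, and hence $\sum_ia_i\le1$. Given a non-empty $X\subseteq\OO^n$, put $\ell^*=\inf_X\ell$. An \emph{$(\eps,\delta)$-minimiser} is a point $x\in X$ with $\ell(x)\le(1+\delta)\ell^*+\eps$. For $\delta=0$ we call it an \emph{$\eps$-minimiser}. We assume $0<\eps<1$, and $X=\OO^n$ unless stated otherwise.
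\end{definition}

An algorithm knows $K,n,m,d,X$ and the tolerances. It chooses points adaptively from one of the domains $\OO^n$, $\BB^n_\circ$, $\DD^n$, and receives the exact value of $\ell$ at each. The task is the same for all three domains, and the minimum over $\OO^n$ is also the minimum over $\BB^n_\circ$. Our upper bounds are deterministic. Our lower bounds hold even for randomised algorithms that succeed with probability $2/3$.

To construct objectives, we use norm forms. Let $\omega_1,\dots,\omega_e$ be an integral basis of the unramified extension of $K$ of degree $e$. For $g_1,\dots,g_e\in K[x]$, put $[g_1,\dots,g_e]=\prod_\sigma\sum_i\sigma(\omega_i)g_i\in K[x]$, where $\sigma$ runs over the Galois group. We have $|\sum_i\sigma(\omega_i)c_i|=\max_i|c_i|$ for $c_i\in K$. Applying this to the coefficients in \eqref{eq:gauss} gives
\begin{equation}\label{eq:norm}
  \big|[g_1,\dots,g_e](B)\big|=\max_i|g_i(B)|^e\qquad\text{for all }B\in\BB^n.
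\end{equation}

\subsection{Boundaries}

The supremum norm on a polydisc is a single point of $\DD^n$. On a domain cut out by polynomial inequalities, several points are needed, but their number depends only on the degree and the dimension.

\begin{lemma}\label{lem:boundary}
Let $\mathcal G\subset V_D$ be finite, and suppose that $W=\{z\in\hat\OO^n\mid|g(z)|\le1\text{ for all }g\in\mathcal G\}$ is non-empty. Then there are at most $D^n$ points $\xi_s\in\DD^n$ such that $|g(\xi_s)|\le1$ for all $g\in\mathcal G$, and
\[
  |f(z)|\le\max_s|f(\xi_s)|\qquad\text{for all }z\in W\text{ and all }f\in K[x].
\]
\end{lemma}

\begin{proof}
We may assume that $\mathcal G$ contains every monomial of degree at most $D$. Let $\tilde g\in\hat K[X_0,\dots,X_n]$ be the homogenisation of $g\in\mathcal G$ in degree $D$. Let $Y$ be the set of reductions of the projective points $(\tilde g(Z))_{g\in\mathcal G}$, for $Z\in\hat K^{n+1}\setminus\{0\}$.

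Forms of degree $t$ that are linearly independent on $Y$ give, after lifting and substituting the $\tilde g$, linearly independent forms of degree $tD$ in $X_0,\dots,X_n$. Indeed, a dependency can be scaled so that its largest coefficient is a unit, and then reduced. The Hilbert function of the Zariski closure of $Y$ is thus $O(t^n)$, so its dimension is at most $n$. Hence some $n+1$ linear forms have no common zero on $Y$. Lifting them, we obtain $\hat\OO$-linear combinations $G_0,\dots,G_n$ of the $\tilde g$ with
\begin{equation}\label{eq:noether}
  \|G(Z)\|=\max_{g\in\mathcal G}|\tilde g(Z)|\qquad\text{for all }Z\in\hat K^{n+1}.
\end{equation}

In particular, the $G_i$ have no common zero other than $0$, so $\hat K[X_0,\dots,X_n]$ is a finite free module over the polynomial ring $R=\hat K[G_0,\dots,G_n]$. The subring $A$ spanned by the forms of degree divisible by $D$ is a graded direct summand. It is therefore free, and its Hilbert function shows that its rank is $D^n$. The Gauss norm of $R$ consequently has at most $D^n$ extensions $|\cdot|_s$ to the fraction field of $A$.

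For $F\in A$, let $c_1,c_2,\ldots\in R$ be the successive non-leading coefficients of the characteristic polynomial of multiplication by $F$. The largest root of a monic polynomial with coefficients $c_i$ has absolute value $\max_i|c_i|^{1/i}$. When $G$ is specialised to $u\in\hat K^{n+1}$, the roots are the values $F(Z)$ with $G(Z)=u$. Therefore
\[
  \max_s|F|_s=\max_i\|c_i\|^{1/i}=\sup\big\{|F(Z)|\;\big|\;\|G(Z)\|\le1\big\}.
\]
By \eqref{eq:noether}, we get $|\tilde g|_s\le1$ for all $g\in\mathcal G$, and in particular $|X_0^D|_s\le1$. Now take $z\in W$, $Z=(1,z)$ and $F=X_0^{tD}f(X/X_0)$ with $t$ large. This gives
\[
  |f(z)|\le\max_s|X_0^D|_s^{\,t}\,|f(X/X_0)|_s .
\]
Letting $t\to\infty$, we may keep only those $s$ with $|X_0^D|_s=1$. The seminorms $|f(\xi_s)|=|f(X/X_0)|_s$ then have the required properties.
\end{proof}

\begin{lemma}\label{lem:residues}
Let $h_1,\dots,h_r\in V_d$ take values in $\OO$ on $X\subseteq\OO^n$, and let $c\ge1$. Then $(h_1,\dots,h_r)$ takes at most $(q^cd)^n$ values modulo $\pi^c$ on $X$.
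\end{lemma}

\begin{proof}
Let $\psi(T)=\prod_a(T-a)$, where $a$ runs over representatives of $\OO/\pi^c$. If $T$ lies in a valued extension of $K$ and $b$ is a nearest representative, then $|\psi(T)|=\prod_a\max(|T-b|,|a-b|)$. This is strictly increasing in $|T-b|$ and otherwise independent of $b$. Hence there is $\beta\in K^*$ such that $|\psi(T)|\le|\beta|$ holds exactly when $T$ is within $q^{-c}$ of a representative.

Apply Lemma~\ref{lem:boundary} to the polynomials $\psi(h_i)/\beta$, with $D=q^cd$. Each $x\in X$ and each $\xi_s$ has a label $(b_1,\dots,b_r)$, defined by $|h_i-b_i|\le q^{-c}$ at that point. Given the label of some $x\in X$, consider the polynomial $f=\prod_i\psi_i(h_i)$, where $\psi_i(T)=\psi(T)/(T-b_i)$. Its $i$th factor has absolute value $q^c|\beta|$ at points whose $i$th label is $b_i$, and at most $q^{c-1}|\beta|$ at other labelled points. Since $|f(x)|\le\max_s|f(\xi_s)|$, some $\xi_s$ has the same label as $x$.
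\end{proof}

\subsection{Cells}

\begin{definition}
Let $X\subseteq\OO^n$ be non-empty and let $c\ge1$. The \emph{cells of level $c$} of $X$ are the classes of the equivalence relation
\[
  x\sim y\quad\iff\quad|f(x)-f(y)|\le q^{-c}\|f\|_X\ \text{ for all }f\in V_d .
\]
\end{definition}

Cells depend on $X$ and $d$ only, so an algorithm can form them without evaluating the objective.

\begin{proposition}\label{prop:cells}
A set $X$ has at most $(q^cd)^n$ cells of level $c$. If $Y$ is one of them, $\ell$ is an $(m,d)$-objective and $\mu=\min(m,N)$, then
\[
  \osc_Y\ell\ \le\ q^{-c}\sum_ia_i\|f_i\|_X\ \le\ \mu q^{-c}\sup_X\ell .
\]
\end{proposition}

\begin{proof}
The restrictions to $X$ of the $f\in V_d$ with $\|f\|_X\le1$ form the unit ball of a finite-dimensional normed space, and hence a finitely generated $\OO$-module. Two points are equivalent exactly when its generators agree at them modulo $\pi^c$. Lemma~\ref{lem:residues} gives the count.

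The first inequality follows from the definition. The second is clear with $m$ in place of $\mu$. The evaluation maps at the points of $X$ generate a free $\OO$-submodule of the dual of $V_d$, of rank at most $N$. By Nakayama's lemma, it is generated by the evaluations at some $x_1,\dots,x_N\in X$. Then $\|f\|_X=\max_j|f(x_j)|$ on $V_d$, and so $\sum_ia_i\|f_i\|_X\le\sum_j\ell(x_j)\le N\sup_X\ell$.
\end{proof}

\begin{example}
Consider the valley $X=\{(x,y)\in\OO^2\mid|y-x^2|\le q^{-j}\}$. By \eqref{eq:gauss}, a polydisc satisfying this inequality has first radius at most $q^{-j/2}$. A search that tracks the valley by such polydiscs must keep at least $q^{j/2}$ of them. For $d=2$, the valley has at most $4q^2$ cells of level one, whatever the value of $j$.
\end{example}

\section{Optimisation at a Linear Rate}\label{sec:linear}

We now use cells to minimise objectives, and then show that the resulting number of evaluations is optimal.

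\subsection{Cell Descent}

The algorithm maintains a set $X_j$ on which $\ell$ still has infimum $\ell^*$, together with an upper bound $U_j$ for $\ell$ on that set.

\begin{algo}[Cell Descent]\label{alg}
Let $c$ and $c'$ be the least integers with $q^c\ge6\mu$ and $q^{c'}\ge2\mu/\delta$. Put $\eta=\mu q^{-c}$, $\beta=\max(2,q/(3\mu))$, $J=\lceil\log_\beta(1/\eps)\rceil$, $X_0=X$ and $U_0=1$.
\begin{enumerate}
\item For $j=0,\dots,J-1$:
\begin{enumerate}
\item Evaluate $\ell$ at one point of each cell of level $c$ of $X_j$, and let $v_j$ be the least value found.
\item Let $X_{j+1}$ be the union of the cells whose value is at most $v_j+\eta U_j$, and put $U_{j+1}=v_j+2\eta U_j$.
\end{enumerate}
\item Evaluate $\ell$ at one point of each cell of level $c'$ of $X_J$, and return the best of these points.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:descent}
For every non-empty $X\subseteq\OO^n$, every $(m,d)$-objective and every $0<\delta\le1$, Algorithm~\ref{alg} returns an $(\eps,\delta)$-minimiser after at most $(6\mu qd)^n(J+\delta^{-n})$ evaluations, all at points of $X$.
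\end{theorem}

\begin{proof}
Suppose that $\inf_{X_j}\ell=\ell^*$ and $\sup_{X_j}\ell\le U_j$, as holds for $j=0$. By Proposition~\ref{prop:cells}, the oscillation of $\ell$ on each cell is at most $\eta U_j$. Thus $\ell>v_j$ on every discarded cell, while a point of value $v_j$ is kept. Also $\ell\le U_{j+1}$ on every retained cell. Both hypotheses therefore pass to $j+1$.

The oscillation bound also gives $v_j\le\ell^*+\eta U_j$, so $U_{j+1}\le\ell^*+3\eta U_j$. Since $3\eta\le1/\beta\le1/2$, induction yields $U_j\le2\ell^*+\beta^{-j}$. For the same reason, the returned point has value at most
\[
  \ell^*+\tfrac\delta2U_J\le(1+\delta)\ell^*+\eps .
\]
The count follows from Proposition~\ref{prop:cells}, as $q^c\le6\mu q$ and $q^{c'}\le2\mu q/\delta$.
\end{proof}

\subsection{Purely Additive Error}

When $\ell^*=0$, the relative tolerance is harmless. To remove it in general, we compare the oscillation on a cell with the oscillation on the whole set, in place of the supremum.

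\begin{theorem}\label{thm:additive}
For every non-empty $X\subseteq\OO^n$, an $\eps$-minimiser of an $(m,d)$-objective can be found with at most $(7mqd)^{nm}\lceil\log_2(1/\eps)\rceil$ evaluations at points of $X$.
\end{theorem}

\begin{proof}
Let $c$ be the least integer with $q^c\ge7m$. For a set $Z$, let $I(Z)$ be the set of $i$ for which $|f_i|$ is not constant on $Z$. We claim that every cell $Y$ of level $c$ of $Z$ satisfies
\begin{equation}\label{eq:dichotomy}
  I(Y)\subsetneq I(Z)\qquad\text{or}\qquad\osc_Y\ell\le\tfrac16\osc_Z\ell .
\end{equation}
We may suppose $I(Y)=I(Z)\ne\emptyset$. For $i\in I(Y)$, there are $x,y\in Y$ with $\|f_i\|_Y=|f_i(x)|>|f_i(y)|$. Then $\|f_i\|_Y=|f_i(x)-f_i(y)|\le q^{-c}\|f_i\|_Z$. Put $\alpha=\max_{i\in I(Z)}a_i\|f_i\|_Z$. The function $\sum_{i\in I(Z)}a_i|f_i|$ differs from $\ell$ by a constant on $Z$. It is at least $\alpha$ somewhere on $Z$, and lies in $[0,\alpha/7]$ on $Y$. This proves \eqref{eq:dichotomy}.

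Now suppose that $\inf_{X_j}\ell=\ell^*$ and $\osc_{X_j}\ell\le\sigma=2^{-j}$, as holds for $X_0=X$. Split $X_j$ into its cells, split each cell into its own cells, and continue for $m$ steps in total. There are at most $(7mqd)^{nm}$ final parts. Along the chain leading to a part, either the second alternative of \eqref{eq:dichotomy} occurs, or $I$ becomes empty. So $\ell$ has oscillation at most $\sigma/6$ on every part.

Evaluate $\ell$ once in each part, and let $v$ be the least value. Let $X_{j+1}$ be the union of the parts with value at most $v+\sigma/6$. As before, the infimum is preserved, and $\ell$ lies in $[v-\sigma/6,v+\sigma/3]$ on $X_{j+1}$. After $\lceil\log_2(1/\eps)\rceil$ rounds, every remaining point is an $\eps$-minimiser.
\end{proof}

\subsection{Optimality of the Rate}

For the lower bound, we build an objective with about $d^n$ wells. Only one of them reaches zero, and the wells cannot be told apart without descending to the bottom.

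\begin{theorem}\label{thm:lower}
Let $e=\lfloor d/(n(n+1))\rfloor\ge1$, and let $\eps$ be sufficiently small in terms of $K,n,d$. Any algorithm that finds an $\eps$-minimiser of every $(1,d)$-objective with $\ell^*=0$ needs at least
\[
  \frac{(qe)^n}{30(n+1)}\log_q(1/\eps)
\]
evaluations on $\BB^n_\circ$ in the worst case.
\end{theorem}

\begin{proof}
Fix $A\subset\OO$ with $e$ elements. Put $\psi(T)=\prod_{a\in A}(T-a)$ and $\Psi(x)=(\psi(x_1),\dots,\psi(x_n))$. For $b\in A^n$, let $J_b$ be the invertible diagonal matrix with entries $\psi'(b_i)$. All implied constants depend only on $A$ and $n$. Fix an integer $L$ that is large in terms of them. Let $k$ be the largest integer with $q^{-k(n+1)}>\eps$; we may assume $k>L$.

\emph{The objectives.} An instance consists of an index $b^*\in A^n$ and points $y_b\in\OO^n$ with $\|J_b(y_b-b)\|\le q^{-L}$. Interpolation on $A^n$ by polynomials of degree less than $e$ in each variable is uniquely solvable. As $L$ is large, the same holds at the points $y_b$, with uniformly bounded inverse. Thus there are such polynomials $H=(H_1,\dots,H_n)$ and $h$ with
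\[
  H(y_b)=\Psi(y_b),\qquad h(y_{b^*})=0,\qquad h(y_b)=1\quad(b\ne b^*),
\]
and with $\|H\|\le Cq^{-L}$ and $\|h\|\le C$ for a constant $C\ge1$. Put $F=\Psi-H$ and $\ell=|[F_1,\dots,F_n,\pi^kh]|$. This is a $(1,d)$-objective which vanishes at $y_{b^*}$.

Consider a query $B=B(a,r)$, and write $\|\Psi(B)\|=\sup_B\|\Psi\|$. If $\|\Psi(B)\|>Cq^{-L}$, then \eqref{eq:norm} gives $\ell(B)=\|\Psi(B)\|^{n+1}$, independently of the instance. Otherwise $B$ lies within distance $O(q^{-L})$ of a unique $b\in A^n$. For $z\in B$, Taylor expansion gives
\[
  F(z)=J_b(z-y_b)+O(q^{-L}\|z-y_b\|),\qquad h(z)=h(y_b)+O(\|z-y_b\|).
\]
With $\rho=\max_i|\psi'(b_i)|r_i$, it follows that
\begin{equation}\label{eq:well}
  \ell(B)^{1/(n+1)}=\max\big(\|J_b(a-y_b)\|,\ \rho,\ q^{-k}\,\mathbf 1_{b\ne b^*}\big).
\end{equation}

\emph{A guessing game.} The digits of $J_b(y_b-b)$ in positions $L,\dots,k-1$ form a word $w_b$ over an alphabet of size $Q=q^n$. By \eqref{eq:well}, an informative query amounts to a guess for one word. Unless it guesses $w_{b^*}$ in full, its answer is determined by the length of the correct prefix. An $\eps$-minimiser is a full guess of $w_{b^*}$, and we count the output as one more query.

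Choose the words and $b^*$ independently and uniformly. It suffices to treat a deterministic algorithm making $T$ evaluations. Run it with $\mathbf 1_{b\ne b^*}$ replaced by $1$. This run is independent of $b^*$, and it agrees with the true run until $w_{b^*}$ is guessed in full.

Say that a guess tests a letter if it is correct in all earlier positions. For each letter, list its possible values in the order in which they are first tested, followed by the untested values in random order. By deferring the random choices, the numbers of values preceding the true ones are independent and uniform on $\{0,\dots,Q-1\}$. Each query tests at most one wrong value. By the law of large numbers, with probability $1-o(1)$ as $k\to\infty$, each word guessed in full therefore uses at least $(k-L)(Q-1)/3$ queries.

If $T+1<e^n(k-L)(Q-1)/12$, fewer than a quarter of the words are guessed on this event. The success probability is then at most $1/4+o(1)$. Since $Q-1\ge Q/2$ and $k-L\sim\log_q(1/\eps)/(n+1)$, the theorem follows.
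\end{proof}

\begin{corollary}\label{cor:tight}
Fix $n$, $m$ and $0<\delta\le1$. For $d\ge n(n+1)$ and sufficiently small $\eps$, the number of evaluations needed to find $(\eps,\delta)$-minimisers of $(m,d)$-objectives is
\[
  \Theta\big((qd)^n\log_q(1/\eps)\big),
\]
both on $\OO^n$ and on $\BB^n_\circ$. The implied constants depend only on $n$ and $m$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:descent} and~\ref{thm:lower}, using $\mu\le m$ and $\log_2\beta\ge\log_2q/\log_2(6\mu)$.
\end{proof}

\subsection{Implementation over $\QQ_p$}\label{sec:time}

So far we have counted only evaluations. To carry out cell descent efficiently, we must also find a point in each cell. We use the following theorem of \cite{DR,DvdP}, in a slightly weakened form of the statement in \cite[Theorem 4.4]{BB}.

\begin{quote}
Let $P\in\hat\QQ_p[t,w]$ have degree at most $D$ in $w$, and suppose that $\operatorname{Res}_w(P,\partial P/\partial w)$ has no zero with $|t|\le\sigma$. Then every power series $\alpha(t)$ with $P(t,\alpha(t))=0$ converges for $|t|<\sigma/(pD)$.
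\end{quote}

The same holds when the coefficients of $P$ are power series converging on $|t|\le\sigma$. Indeed, sufficiently long truncations still have a zero-free resultant and leading coefficient. Their roots are uniformly bounded on the disc, and converge coefficientwise to those of $P$.

\begin{lemma}\label{lem:sample}
Fix $n$. Given $k$ and non-zero $g_1,\dots,g_s\in\ZZ[x]$, one can compute a finite set $\Sigma\subset\ZZ^n$ on which the map $x\mapsto(\max(|g_i(x)|,p^{-k}))_i$ takes every value that it takes on $\ZZ_p^n$. The time is polynomial in $p$, $k$, $s$, the degrees and the bit sizes.
\end{lemma}

\begin{proof}
Let $P_n$ be the squarefree part of $x_1\cdots x_ng_1\cdots g_s$. For $j=n,\dots,2$, let $P_{j-1}\in\ZZ[x_1,\dots,x_{j-1}]$ be the squarefree part of $x_1\cdots x_{j-1}\operatorname{Res}_{x_j}(P_j,\partial P_j/\partial x_j)$. These are non-zero, and computable in polynomial time because $n$ is fixed. Let $D$ bound their degrees, and let $\lambda$ be the largest power of $p$ less than $1/(pD)$.

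\emph{Moving one coordinate.} Let $a\in\ZZ_p^n$ be a point where no $P_i$ vanishes, and suppose that $P_j(a_1,\dots,a_{j-1},\cdot)$ has no root in $B(a_j,\rho)$. We claim that $(a_1,\dots,a_{j-1},a_j+t)$ extends to a vector $\gamma(t)$ of power series over $\QQ_p$, with $\gamma(0)=a$, such that all $P_i\circ\gamma$ converge and are zero-free on $|t|\le\lambda^{2n}\rho$.

Suppose that $\gamma_1,\dots,\gamma_{i-1}$ have been constructed on $|t|\le\sigma$. By the quoted theorem, the roots $\alpha_l(t)$ of $P_i(\gamma_1,\dots,\gamma_{i-1},\cdot)$ converge on $|t|\le\lambda\sigma$. Their differences are zero-free there. On $|t|\le\lambda^2\sigma$, each difference therefore moves by at most $\lambda$ times its absolute value at $0$.

Let $\bar\alpha$ be the mean of those $\alpha_l$ for which $\alpha_l(0)$ is nearest to $a_i$. This set is Galois stable, so $\bar\alpha$ has coefficients in $\QQ_p$. Put $\gamma_i=a_i+\bar\alpha-\bar\alpha(0)$. Division by an integer at most $D$ increases absolute values by a factor of at most $D$. Moreover, $|\alpha_{l'}(0)-\alpha_l(0)|\le|a_i-\alpha_l(0)|$ for every nearest $l'$ and every $l$. Hence
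\[
  |(\gamma_i-\alpha_l)(t)-(a_i-\alpha_l(0))|\le D\lambda\,|a_i-\alpha_l(0)|<|a_i-\alpha_l(0)| .
\]
So $P_i\circ\gamma$ is zero-free, which proves the claim. A zero-free power series on a disc has constant absolute value. Thus moving along $\gamma$ preserves all $|P_i|$, $|g_i|$ and $|x_i|$.

\emph{Sampling.} Every class modulo $p^k$ contains an integer point of polynomial bit size at which no $P_i$ vanishes. At this point all $|P_i|\ge p^{-\kappa}$, for a computable $\kappa$ of polynomial size.

Build $\Sigma$ one coordinate at a time. Given $a_1,\dots,a_{j-1}$ for which $P_j(a_1,\dots,a_{j-1},\cdot)\ne0$, descend the tree from $\ZZ_p$ to radius $p^{-\kappa-1}$, and list the maximal discs containing no root of this polynomial. Root-freeness is read off from the Taylor coefficients, and at most $D$ discs of each radius contain a root. Split each listed disc into $\lambda^{-2n}$ equal subdiscs, and take an integer $a_j$ in each.

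The listed discs cover all points with $|P_j|\ge p^{-\kappa}$. Applying the claim for $j=1,\dots,n$ in turn moves each of the integer points above into $\Sigma$, without changing the $|g_i|$.
\end{proof}

\begin{theorem}\label{thm:time}
Fix $n$, and let $K=\QQ_p$ and $X=\ZZ_p^n$. With $2\mu$ in place of $\mu$, cell descent can be implemented in time polynomial in $p$, $d$, $1/\delta$ and $\log(1/\eps)$. Here evaluations, and arithmetic on their real values, have unit cost.
\end{theorem}

\begin{proof}
Put $k=cJ$. In place of cells, partition $X_j$ by the residues modulo $p^c$ of a basis of the lattice
\[
  \Lambda_j=\{f\in V_d\mid\|f\|_{X_j}\le1,\ \|f\|\le p^k\}.
\]
Lemma~\ref{lem:residues} bounds the number of parts as before. The oscillation on a part is at most $p^{-c}(\mu U_j+p^{-k})$. Since $U_{j+1}\ge p^{-c}U_j$, we have $U_j\ge p^{-k}$, so this is at most $2\mu p^{-c}U_j$. The same holds with $c'$ in the last step, and the proof of Theorem~\ref{thm:descent} applies.

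Each lattice between $\{\|f\|\le1\}$ and $\{\|f\|\le p^k\}$ has a Hermite basis of polynomial bit size. Hence $X_j$ is described by polynomially many congruences of polynomial size. To compute $\Lambda_j$, start from $\{\|f\|\le p^k\}$. Use Lemma~\ref{lem:sample} to look for $x\in X_j$ at which some basis element has absolute value greater than $1$, and if one exists, impose $|f(x)|\le1$. This can happen at most $Nk$ times. One more application of Lemma~\ref{lem:sample} finds a point in each part.
\end{proof}

\section{Points, Polydiscs and Berkovich Space as Optimisation Domains}\label{sec:domains}

In regression problems, $m$ is the number of data points, so the dependence on $m$ in Theorem~\ref{thm:additive} matters. It is here that the three domains differ. The following theorem combines Propositions~\ref{prop:points} and~\ref{prop:discs} with Theorems~\ref{thm:polydiscs} and~\ref{thm:berk}. The lower bounds extend to higher dimensions by ignoring variables.

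\begin{theorem}\label{thm:domains}
Fix $K$ and $n$. For finding $\eps$-minimisers of $(m,d)$-objectives, a number of evaluations polynomial in $m$, $d$ and $\log(1/\eps)$
\begin{enumerate}
\item[(i)] does not suffice on $\OO^n$;
\item[(ii)] suffices on $\BB^n_\circ$ if and only if $n=1$;
\item[(iii)] suffices on $\DD^n$.
\end{enumerate}
\end{theorem}

Both lower bounds use a standard observation.

\begin{lemma}\label{lem:needle}
Let $\ell_1,\dots,\ell_M$ be objectives and let $\ell_0$ be a function. Suppose that at each point of the domain at most one $\ell_\nu$ differs from $\ell_0$, and that each $\ell_\nu$ differs from $\ell_0$ at all of its $\eps$-minimisers. Then at least $2M/3-1$ evaluations are needed.
\end{lemma}

\begin{proof}
Fix the random choices and run the algorithm on $\ell_0$. Its $T$ queries and its output detect at most $T+1$ of the objectives. On every other objective it behaves identically and fails. Now average over $\nu$ and the random choices.
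\end{proof}

\subsection{Dimension One}

A \emph{disc of level $l$} is a disc in $\BB^1_\circ$ of radius $q^{-l}$. For $l\ge1$, its parent is denoted by $C^+$. A \emph{chain} is a sequence $C_0\supset C_1\supset\cdots$ in which $C_l$ has level $l$.

\begin{proposition}\label{prop:points}
Let $n=1$, $s\ge1$ and $\eps<q^{-4s}$. Finding $\eps$-minimisers of $(qs+1,2)$-objectives needs at least $2q^s/3-1$ evaluations on $\OO$.
\end{proposition}

\begin{proof}
For a disc $C=B(b,r)$ of level $l$, put $u_C=|[x-b,\pi^l]|=\max(|x-b|,r)^2$. For $l\ge1$, we have
\begin{equation}\label{eq:harmonic}
  (q+q^{-2})\,u_C=q^{-2}u_{C^+}+\sum_{C'\text{ child of }C}u_{C'}\qquad\text{on }\OO .
\end{equation}
Indeed, outside $C$ all these functions equal $|x-b|^2$. Inside $C$, the right-hand side is $r^2+(q-1)r^2+q^{-2}r^2$.

Let $\ell_0$ be the mean of $u_C$ over the discs of level one. It is constant on $\OO$. Given a chain $C_0\supset\dots\supset C_s$, substitute \eqref{eq:harmonic} for $u_{C_1},\dots,u_{C_{s-1}}$ in turn. This writes $\ell_0$ on $\OO$ as a convex combination of at most $qs+1$ functions $u_C$. The weight of $u_{C_s}$ is $q^{-1}(q+q^{-2})^{1-s}\ge q^{-2s}$.

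Replace $u_{C_s}$ by $|x-b|^2$, where $b$ is a centre of $C_s$. The resulting objective equals $\ell_0$ on $\OO\setminus C_s$, and is smaller by at least $q^{-4s}$ at $b$. Apply Lemma~\ref{lem:needle} to the $q^s$ chains.
\end{proof}

Since these objectives are bounded by $1$, the same argument applies to $(\eps,\delta)$-minimisers with $\eps+\delta<q^{-4s}$. Hence any bound like that of Theorem~\ref{thm:descent}, if it is to stay bounded as $m\to\infty$, must contain a power of $1/\delta$. Discs, however, reveal the hidden chain.

\begin{proposition}\label{prop:discs}
For $n=1$, an $\eps$-minimiser of an $(m,d)$-objective can be found with at most $1+qmdk$ evaluations on $\BB^1_\circ$, where $k=\lceil\log_q(1/\eps)\rceil$.
\end{proposition}

\begin{proof}
Call $\Gauss$ active. Call a child $C$ of an active disc active if $\ell(C)<\ell(C^+)$. Evaluate $\ell$ at $\Gauss$ and at the children of all active discs of level less than $k$.

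If $\ell(C)=\ell(C^+)$, then $|f_i(C)|=|f_i(C^+)|$ for every $i$. By \eqref{eq:gauss}, each $|f_i|$ is then constant on $C$. If $C=B(b,r)$ is an active child, then some $f_i$ has a root in $\{|z-b|<qr\}$, since otherwise every $|f_i|$ would be constant there. These open discs are disjoint for distinct $C$ of the same level, so each level has at most $md$ active discs. On a disc $C$ of level $k$, we have $\ell(C)-q^{-k}\le\ell\le\ell(C)$. Hence a centre of the evaluated disc of least value is an $\eps$-minimiser.
\end{proof}

\subsection{Polydiscs in Higher Dimension}

A polydisc that stays close to the parabola $y=x^2$ must be very narrow, so along the parabola it sees no more than a point does. We therefore hide the minimum there. The difficulty is that the hidden chain must also remain invisible at every intermediate distance from the parabola. We remove the chain one level at a time as this distance grows, and cancel each error at the preceding level.

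\begin{theorem}\label{thm:polydiscs}
Let $n=2$ and $s\ge2$. There are $m=O((s+q)s^4)$ and $\eps=q^{-O(s^3)}$ such that finding $\eps$-minimisers of $(m,6s)$-objectives needs at least $q^s$ evaluations on $\BB^2_\circ$.
\end{theorem}

\begin{proof}
All functions below are functions of a polydisc $B\in\BB^2_\circ$, whose first factor we write as $B(x_0,\rho)$. Put
\[
  t=|(y-x^2)(B)|^3,\qquad R_l=q^{-3l},\qquad\eta_j=q^{-6(s+1)j},\qquad T_j=t/\eta_j\qquad(1\le j\le s).
\]
By \eqref{eq:gauss}, we have $t\ge\rho^6$. Thus $T_j<1$ implies $\rho<q^{-s-1}$, and for $j\ge2$ it also implies $T_{j-1}<R_{s+1}$.

\emph{Two identities.} For a disc $C$ of level $l\le s+1$ with centre $b$, define
\[
  u_{C,j}=\max\big(|(x-b)(B)|^3,R_l,T_j\big),\qquad g_l(T)=\max(R_{l-1},T)-\max(R_l,T).
\]
By \eqref{eq:norm}, $u_{C,j}$ is the absolute value of a polynomial of degree at most $6$. For $l\ge1$,
\begin{equation}\label{eq:I}
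  u_{C^+,j}-u_{C,j}=g_l(T_j)\,\mathbf 1_C(x_0).
\end{equation}
If $T_j\ge1$, both sides vanish. If $T_j<1$, then $\rho$ is too small to affect either term, and the identity is immediate in the two cases $x_0\in C$ and $x_0\notin C$. For $j\ge2$ and $l,l'\ge1$, we deduce
\begin{equation}\label{eq:II}
  g_{l'}(T_j)\,\mathbf 1_C(x_0)=g_{l'}(T_j)\,\frac{u_{C^+,j-1}-u_{C,j-1}}{R_{l-1}-R_l},
\end{equation}
because $g_{l'}(T_j)\ne0$ forces $T_j<1$, and then $g_l(T_{j-1})=R_{l-1}-R_l$.

\emph{Multipliers.} Let $\mathcal K=\{0\}\cup\{\eta_jR_l\mid1\le j\le s,\ 0\le l\le s\}$, and put
\[
  \Phi_e=\{1\}\cup\{t^i\max(t,\kappa)\mid0\le i<e,\ \kappa\in\mathcal K\}.
\]
By \eqref{eq:norm}, these are absolute values of polynomials of degree at most $6e$. For $\kappa\le\kappa'$, we have
\[
  \max(t,\kappa)\max(t,\kappa')=t\max(t,\kappa')+\kappa'\max(t,\kappa)-\kappa't .
\]
Also $g_l(T_j)=\eta_j^{-1}\big(\max(t,\eta_jR_{l-1})-\max(t,\eta_jR_l)\big)$. So for $\phi\in\Phi_e$ and $1\le l\le s$, the product $\phi\,g_l(T_j)$ is a linear combination of at most six members of $\Phi_{e+1}$, with coefficients of size $O(\eta_j^{-1})$.

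\emph{Cancelling the errors.} Fix a chain $C_0\supset\dots\supset C_{s+1}$. Let $\mathcal D_j$ consist of $C_0,\dots,C_{j-1}$ and the $q$ children of $C_{j-1}$. The \emph{terms of order $j$} are the products $\phi\,u_{C,j}$ with $\phi\in\Phi_{s-j}$ and $C\in\mathcal D_j$. Over all $1\le j\le s$ there are $O((s+q)s^4)$ terms, each of degree at most $6s$. Let $S_j$ be the sum of the terms of order $j$, and let $S_j^0$ be the same sum with every $C$ replaced by $C_0$. Neither $S_1$ nor any $S_j^0$ depends on the chain.

Let $j\ge2$. Telescoping \eqref{eq:I} shows that $\sum_{C\in\mathcal D_j}(u_{C_0,j}-u_{C,j})$ is a sum of at most $(j+q)j$ expressions
\[
  g_{l'}(T_j)\,\mathbf 1_{C_l}(x_0),\qquad1\le l\le j-1,\quad1\le l'\le j .
\]
No disc of level $j$ remains, since the indicator functions of the children of $C_{j-1}$ add up to that of $C_{j-1}$. Both $C_l$ and $C_{l-1}$ belong to $\mathcal D_{j-1}$. By \eqref{eq:II} and the property of the multipliers, we therefore have
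\[
  S_j^0=S_j+E_{j-1},
\]
where $E_{j-1}$ is a real linear combination of terms of order $j-1$. Its coefficients are bounded in absolute value by some $\Gamma=q^{O(s^2)}$, with $\Gamma\ge1$ independent of the chain. Put $\gamma=1/(2\Gamma)$ and $E_s=0$. Then
\[
  \ell_0:=S_1+\sum_{j=2}^s\gamma^{j-1}S_j^0=\sum_{j=1}^s\gamma^{j-1}(S_j+\gamma E_j).
\]
The first expression is independent of the chain. In the second, every term has a positive coefficient.

\emph{The objectives.} In the second expression, replace the term $u_{C_s,s}$ by $u_{C_{s+1},s}$. By \eqref{eq:I}, we obtain an absolute polynomial sum with
\[
  \ell=\ell_0-\gamma^{s-1}g_{s+1}(T_s)\,\mathbf 1_{C_{s+1}}(x_0)\qquad\text{on }\BB^2_\circ .
\]
It differs from $\ell_0$ only at polydiscs whose first factor lies in $C_{s+1}$. On $\OO^2$, the function $\ell_0$ depends only on $t$ and is non-decreasing in $t$, so it is minimal along the whole parabola. At $(x,x^2)$ with $x\in C_{s+1}\cap\OO$, the value of $\ell$ is lower by $\gamma^{s-1}(R_s-R_{s+1})=q^{-O(s^3)}$.

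Divide by $\ell_0(\Gauss)=q^{O(s^2)}$, and take $\eps$ to be half the resulting gap. Lemma~\ref{lem:needle}, applied to the $q^{s+1}$ chains, gives the bound $2q^{s+1}/3-1\ge q^s$.
\end{proof}

\begin{remark}
The sets of polydiscs whose first factor lies in $C_{s+1}$ are closed and pairwise disjoint. The bound therefore persists if each query returns the whole germ of $\ell$ on $\BB^2_\circ$, including every directional derivative. It also persists if the algorithm may evaluate $\ell$ on images of polydiscs under affine maps over $K$, since \eqref{eq:norm} and $t\ge\rho^6$ remain true for these.
\end{remark}

\subsection{The Berkovich Space}\label{sec:berk}

We finally show that no objective can hide its minimum from $\DD^n$. In fact, the whole landscape can be recovered.

\begin{theorem}\label{thm:berk}
Let $k=\lceil\log_q(1/\eps)\rceil$. With $(nmdqk)^{O(n)}$ evaluations of an $(m,d)$-objective $\ell$ on $\DD^n$, one can determine a function $\hat\ell$ with $\ell\le\hat\ell\le\ell+\eps$ on all of $\OO^n$. In particular, one can find an $\eps$-minimiser on every non-empty $X\subseteq\OO^n$.
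\end{theorem}

For $x\in\OO^n$, let $B_x$ be the polydisc with centre $x$ and all radii $q^{-k}$. By \eqref{eq:gauss}, it suffices to determine $\hat\ell(x)=\ell(B_x)$. Translation by an integral point preserves $\|f\|$, so $|f(B_x)|\ge q^{-kd}\|f\|$ for $f\in V_d$. More generally, we call $\xi\in\DD^n$ \emph{thick} if $|f(\xi)|\ge q^{-kd^2}\|f\|$ for all $f\in V_d$.

The key step is a short test for whether $\ell$ is constant on a set. Unlike the previous constructions, it exploits positivity to rule out cancellation between the summands.

\begin{lemma}\label{lem:test}
For every non-empty $S\subseteq\OO^n$, there is a set $\mathcal T(S)$ of at most $3d^n(qd)^n$ thick points with the following properties.
\begin{enumerate}
\item[(i)] If $f\in V_d$ and $|f(B_x)|$ is independent of $x\in S$, then $|f|$ is constant on $\mathcal T(S)$.
\item[(ii)] If an absolute polynomial sum $\ell$ of degree at most $d$ equals a constant $v$ on $\mathcal T(S)$, then $\ell(B_x)=v$ for every $x\in S$.
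\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda$ be the lattice of $g\in V_d$ with $|g(B_x)|\le1$ for all $x\in S$. Its elements satisfy $\|g\|\le q^{kd}$. Apply Lemma~\ref{lem:boundary} to a basis of $\Lambda$, obtaining points $\xi_1,\dots,\xi_r$ with $r\le d^n$. Replace each $\xi_s$ by the larger seminorm
\[
  f\longmapsto\max_\alpha|\partial_\alpha f(\xi_s)|\,q^{-kd|\alpha|}.
\]
This is a Gauss norm centred at an integral point of a valued extension of $K$. It is therefore a multiplicative norm, and it is thick. It is still at most $1$ on $\Lambda$, because $|\partial_\alpha g(\xi_s)|\le\|g\|$. We also still have $|f(B_x)|\le\max_s|f(\xi_s)|$ for all $x\in S$ and $f\in K[x]$.

\emph{Jensen measures.} Fix $x\in S$. The vectors $(\log|f(\xi_s)|-\log|f(B_x)|)_s$, for $0\ne f\in K[x]$, form an additive semigroup that avoids the open negative orthant of $\RR^r$. Its convex hull avoids the orthant too, as one sees by approximating with rational weights and clearing denominators. A separating hyperplane gives a probability vector $\theta_x$ with
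\begin{equation}\label{eq:jensen}
  |f(B_x)|\le\prod_s|f(\xi_s)|^{\theta_x(s)}\qquad\text{for all non-zero }f\in K[x].
\end{equation}

\emph{The test set.} Form a graph on the indices that lie in the support of some $\theta_x$, joining two indices when they lie in a common support. For each edge of a spanning forest, select a point $x$ that gives rise to it. For each component $\Gamma$, let $S_\Gamma$ be the set of $x\in S$ with $\theta_x$ supported in $\Gamma$, and select one point in each cell of level one of $S_\Gamma$. Let $\mathcal T(S)$ consist of the $\xi_s$ in the graph and the $B_x$ for all selected $x$. By Proposition~\ref{prop:cells}, it has at most $2r+r(qd)^n$ elements.

(i) We may scale $f\ne0$ so that the common value is $1$. Then $f\in\Lambda$, so all $|f(\xi_s)|\le1$. By \eqref{eq:jensen}, equality holds on every support.

(ii) For a selected point $x$, \eqref{eq:jensen} and the inequality of arithmetic and geometric means give
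\[
  v=\sum_ia_i|f_i(B_x)|\le\sum_ia_i\prod_s|f_i(\xi_s)|^{\theta_x(s)}\le\sum_s\theta_x(s)\,\ell(\xi_s)=v .
\]
As every $a_i$ is positive, equality holds in each summand. Hence $|f_i|$ is constant on the support of $\theta_x$, with value $|f_i(B_x)|$. The spanning forest shows that $|f_i|$ has a single value $c_i>0$ on a given component $\Gamma$. By \eqref{eq:jensen}, $|f_i(B_x)|\le c_i$ for all $x\in S_\Gamma$, with equality at the selected points.

Now take any $x\in S_\Gamma$, and let $y$ be the selected point of its cell. By \eqref{eq:gauss}, some $g=\pi^{k|\alpha|}\partial_\alpha f_i\in V_d$ satisfies $|g(y)|=c_i$ and $\|g\|_{S_\Gamma}\le c_i$. Then $|g(x)-g(y)|<c_i$, so $|f_i(B_x)|\ge|g(x)|=c_i$. Thus $\ell(B_x)=\sum_ia_ic_i=v$.
\end{proof}

We do not know on which sets to run the test, since the $f_i$ are unknown. The next lemma shows that a few well-chosen candidates are enough to make progress.

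\begin{lemma}\label{lem:patterns}
Let $g_1,h_1,\dots,g_s,h_s$ be polynomials over $K$ of degree at most $d$ in $\nu$ variables. As $\xi$ runs over the points of $\DD^\nu$ at which no $h_i$ vanishes, the set $\{i\mid|g_i(\xi)|>|h_i(\xi)|\}$ takes at most $(sd+1)^\nu$ values.
\end{lemma}

\begin{proof}
Let $A_1,\dots,A_M$ be these sets, with witnesses $\xi_1,\dots,\xi_M$. Choose $\lambda>1$ so close to $1$ that $|g_i(\xi_j)|>\lambda|h_i(\xi_j)|$ whenever $i\in A_j$. The opposite strict inequality holds for $i\notin A_j$. Put
\[
  P_j=\prod_{i\in A_j}g_i\prod_{i\notin A_j}h_i,\qquad w_j=\lambda^{s-|A_j|}.
\]
Then $w_j|P_j(\xi_j)|>w_l|P_l(\xi_j)|$ for $l\ne j$. In a non-trivial combination $\sum_lb_lP_l$, choose $j$ maximising $|b_j|/w_j$. The $j$th term strictly dominates at $\xi_j$, so the combination is non-zero. The $P_j$ are thus linearly independent polynomials of degree at most $sd$.
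\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:berk}]
Let $\mathcal F$ be a set of representatives modulo $\pi^{kd^2+1}$ of the $f\in V_d$ with $\|f\|=1$. Replacing $f_i$ by its representative does not change $|f_i|$ at thick points. Repeating a summand if necessary, we may therefore assume that $(f_1,\dots,f_m)\in\mathcal F^m$.

Say that a tuple in $\mathcal F^m$ \emph{separates} two thick points $\xi,\xi'$ if one of its entries has $|f(\xi)|\ne|f(\xi')|$. Any two valued extensions of $K$ embed in a common one, so a pair $(\xi,\xi')$ is the image of a point of $\DD^{2n}$. By Lemma~\ref{lem:patterns}, the pairs cut out at most $(2tmd+1)^{2n}$ different subsets of any $t$ tuples. This set system thus has VC dimension $O(n\log(2nmd))$.

The theorem of Haussler and Welzl \cite{HW} says that a finite set system of VC dimension at most $v$, where $v\ge2$, has a subset of size $O(v\log v)$ meeting every member that contains more than half of the ground set. Hence every $\mathcal V\subseteq\mathcal F^m$ has a subset $\mathcal N$ of size $t\le(2nmd)^{O(1)}$ with the following property: a pair separated by more than half of $\mathcal V$ is separated by a member of $\mathcal N$.

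Start with $\mathcal V=\mathcal F^m$, and repeat the following round. Choose such an $\mathcal N$. Partition $\OO^n$ according to the values $|f(B_x)|$ of the at most $tm$ polynomials occurring in $\mathcal N$. Each value is determined by comparing $f$ with $\pi,\dots,\pi^{kd}$, so by Lemma~\ref{lem:patterns} there are at most $(tmkd^2+1)^n$ parts. Evaluate $\ell$ on $\mathcal T(S)$ for each part $S$.

If $\ell$ is constant on each $\mathcal T(S)$, then Lemma~\ref{lem:test}(ii) determines $\hat\ell$, and we stop. Otherwise we have found $\xi,\xi'$ in the same $\mathcal T(S)$ with $\ell(\xi)\ne\ell(\xi')$. The true tuple separates this pair. By Lemma~\ref{lem:test}(i), no member of $\mathcal N$ does. Keeping only the tuples that separate the pair therefore retains the true tuple and at least halves $\mathcal V$.

There are at most $1+\log_2|\mathcal F^m|\le1+mN(kd^2+1)\log_2q$ rounds. Each uses at most $3d^n(qd)^n(tmkd^2+1)^n$ evaluations, and the bound follows.
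\end{proof}

\section{Discussion}

Our results give a precise sense in which absolute polynomial sums resemble convex functions: each further digit of the global minimum costs a bounded number of evaluations. The reason is different from the convex case. Sublevel sets may be thin and have many components, but polynomials of bounded degree can distinguish only a bounded number of cells in any of them.

The results also show what is gained by enlarging the domain. For a bounded number of summands and a fixed relative tolerance, points are already as good as polydiscs, up to a constant factor. For high accuracy with many summands, the useful points are the boundary points of domains cut out by polynomial inequalities. Discs are enough in dimension one, but products of discs are not enough in higher dimension.

\subsection{Directions for Future Research}

Several quantitative questions remain. Corollary~\ref{cor:tight} is sharp for bounded $m$, but we do not know whether the factor $\mu^n$ in Theorem~\ref{thm:descent} is needed for unbounded $m$. The objectives in Theorem~\ref{thm:polydiscs} have growing degree, which leaves open whether polydiscs suffice in bounded degree. It would also be interesting to make Theorem~\ref{thm:berk} linear in $\log(1/\eps)$.

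On the computational side, we have bounded the running time only for cell descent over $\QQ_p$, and the exponent grows quickly with $n$. The algorithm of Theorem~\ref{thm:berk} searches an exponentially large set of candidates and relies on exact values. A practical method that evaluates objectives at boundary points, and tolerates noise, is a natural next step.

\end{document}
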